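# Rank structured matrix equations: sparse factorized solutions for two terms, lower bounds for three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $A_1XB_1+A_2XB_2=C$ when its five $n\times n$ matrices have off-diagonal blocks of rank at most $k$ and are given in hierarchical form. Known bounds on the off-diagonal ranks of $X$ require well separated spectra, and without this hypothesis the ranks can be maximal. We show that a different structure is present whenever the equation is nonsingular: up to an error $\varepsilon$, the solution is a product of $O(\log n)$ sparse matrices. Given a bound $\kappa$ on the condition number, a deterministic algorithm computes these factors, and the diagonal of $X$, with $k^3n\log^{O(1)}(n\kappa/\varepsilon)$ bit operations. The coefficients may be nonnormal or defective, and their spectra may interlace.

We also show that, under the orthogonal vectors hypothesis, no such algorithm exists for three terms, even with bidiagonal coefficients, a rank one right-hand side and condition number at most $7$.

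## 1. Introduction

This paper is concerned with linear matrix equations of the form

$$\mathcal L(X):=A_1XB_1+A_2XB_2=C, \tag{1.1}$$

where all matrices are complex and $n\times n$, and the data have low-rank off-diagonal blocks. Special cases are the Sylvester equation $AX+XB=C$, the Stein equation, and the Lyapunov equation with a mass matrix. They occur in control theory and in the discretization of separable PDEs; see [19]. The data are described by about $n$ parameters while $X$ has $n^2$ entries, so one would like to obtain a compressed form of $X$ in time close to $n$.

For banded data, this has been done with banded and banded plus low-rank approximations [10, 17]. Hierarchical approximations were studied by Grasedyck [7]. Massei, Palitta and Robol [14] bounded the off-diagonal singular values of $X$ by Zolotarev numbers and compared two solvers of almost linear cost. Their bounds are informative when the fields of values of $A$ and $-B$ are well separated, and their solvers need a line separating the spectra. The divide-and-conquer method of [12] needs no such line, but it is fast only if its corrections have low numerical rank.

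This restriction comes from the format. The experiments in [14, Section 2.4] show that the off-diagonal structure can be lost for indefinite coefficients. For an explicit example, let $\psi$ be a permutation, let $\eta=\varepsilon/(2n^2)$, and take

$$A=\operatorname{diag}(i/n),\qquad B=\operatorname{diag}(\eta-\psi(j)/n),\qquad C_{ij}=\eta .$$

The Sylvester operator has condition number $O(n^2/\varepsilon)$. The entry $X_{ij}$ equals $1$ if $i=\psi(j)$ and has modulus at most $\varepsilon/n$ otherwise. Thus $X$ is within $\varepsilon$ of an arbitrary permutation matrix, whose off-diagonal blocks can have $\lfloor n/2\rfloor$ unit singular values.

In this work we show that the equation can nevertheless be solved in nearly linear time. Scale the data to have spectral norm at most one, and suppose that we know $\gamma\in(0,1]$ such that

$$\|\mathcal L(Y)\|\ge\gamma\|Y\|\qquad\text{for all }Y. \tag{1.2}$$

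Every nonsingular equation satisfies (1.2) for some $\gamma$, and $1/\gamma$ plays the role of the condition number. For data given in hierarchical form with rank $k$, Theorem 4.2 computes $O(\log n)$ sparse matrices whose product is within $\varepsilon$ of $X$. The cost is $k^3n\log^{O(1)}(n/(\gamma\varepsilon))$ bit operations, which for small $k$ is about the square root of the number of unknowns.

We then turn to the generalized Lyapunov equations of [14, Section 5]. Theorem 5.1 shows that one additional bidiagonal term can make the decay of the off-diagonal singular values algebraic. Under the orthogonal vectors hypothesis, it also excludes every format that can be built and applied in time $n^{2-a}\log^{O(1)}(1/\varepsilon)$ with $a>0$.

The closest earlier result that we know is due to De Sa, Gu, Puttagunta, Ré and Rudra [5, Theorem 1.2]. For quasiseparable $A,B$ and low-rank $C$, they multiply $X$ by a vector with a nearly linear number of exact field operations, and they leave numerical stability for future work. For Hermitian rank structured matrices there are also fast eigensolvers [8, 16]. We allow a full-rank $C$ and arbitrary pencils, we account for rounding errors, and we compute no eigenvalues.

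Our approach has three steps. We write $X$, up to a small error, as an area integral of regularized resolvents. We prove that the regularized resolvent of any pencil of order $m$ is piecewise polynomial, to high accuracy, on about $m$ squares. Finally, we use this fact at every node of the hierarchical partition.

Several tools are borrowed. The regularization is the Hermitization of random matrix theory [6], and the measure of Section 2 is a regularized Brown measure as in [9]. The integral is a smoothed form of Rosenblum's contour formula [18]. Lemma 2.3 adapts the small energy argument for holomorphic curves [15, Section 4.3]. Section 3 combines the recursive use of the Woodbury formula [2] with interpolation in the manner of butterfly algorithms [4].

The paper is organized as follows. Section 2 contains the integral formula and the approximation results, which need no rank structure. Section 3 treats hierarchical matrices that depend on a parameter. The solver is presented in Section 4 and the lower bounds in Section 5. Section 6 collects some final remarks.

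## 2. An integral representation of the solution

We write $\|\cdot\|$ for the spectral norm, $\sigma_j$ for the $j$th largest singular value, $dA$ for area, and $\partial,\bar\partial$ for the Wirtinger derivatives.

### 2.1. Regularized resolvents

Let $M(z)=zM_1-M_0$ be an $m\times m$ pencil, possibly singular, with $\|M_0\|,\|M_1\|\le1$. For $\delta>0$ define

$$G=(M^*M+\delta^2I)^{-1},\qquad G'=(MM^*+\delta^2I)^{-1},\qquad R=GM^*=M^*G'.$$

Then $\|R\|\le1/(2\delta)$. Using $\bar\partial G=-GM_1^*MG$, we obtain

$$RM=I-\delta^2G,\qquad MR=I-\delta^2G',\qquad \Theta:=\bar\partial R=\delta^2GM_1^*G'. \tag{2.1}$$

We associate with the pencil a function $s\ge0$ and a measure $\mu$ by

$$s^2=\operatorname{tr}(\Theta M_1)=\delta^2\|G'^{1/2}M_1G^{1/2}\|_F^2,\qquad d\mu=s^2\,dA .$$

**Lemma 2.1.** *The following bounds hold, where a subscript indicates the regularization parameter:*

$$\mu(\mathbb C)\le\pi m,\qquad s^2\le m/\delta^2,\qquad s_\delta^2\le16\,s_{4\delta}^2,\qquad \|\Theta\|\le\min\{s/\delta,\ \delta^2/\sigma_{\min}(M)^4\}.$$

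*Proof.* The function $\varphi=\log\det(M^*M+\delta^2I)$ satisfies $\partial\varphi=\operatorname{tr}(RM_1)$, so its Laplacian is $4s^2$. Hence the mean of $\varphi$ on $|z|=\varrho$ has derivative $\frac2\pi\mu(\{|z|\le\varrho\})$ with respect to $\log\varrho$. This derivative is nondecreasing, and $\varphi\le2m\log|z|+O(1)$ at infinity. The first bound follows.

The second and fourth bounds follow from $\|G\|=\|G'\|=(\sigma_{\min}(M)^2+\delta^2)^{-1}$. For the third, use $G_\delta\preceq16G_{4\delta}$ and $G'_\delta\preceq16G'_{4\delta}$ in $s^2=\delta^2\operatorname{tr}(GM_1^*G'M_1)$. ∎

### 2.2. The integral formula

We attach to (1.1) the pencils

$$M_A(z)=zA_2-A_1,\qquad M_B(z)=zB_1+B_2,$$

and we use the subscripts $A$ and $B$ for the corresponding objects. For all $z$ and $Y$,

$$\mathcal L(Y)=A_2YM_B(z)-M_A(z)YB_1. \tag{2.2}$$

Suppose that $\|A_i\|,\|B_i\|\le1$ and that (1.2) holds. Take $Y=xy^*$ in (2.2) and in (1.1), with $x$ and $y$ singular vectors for the relevant smallest singular values. This gives

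$$\sigma_{\min}(M_A(z))+\sigma_{\min}(M_B(z))\ge\gamma,\qquad \sigma_{\min}(A_2)+\sigma_{\min}(B_1)\ge\gamma. \tag{2.3}$$

The second inequality will be used in Section 4 to dispose of the hypothesis on $A_2$ in the next result.

**Theorem 2.2.** *Assume $\|A_i\|,\|B_i\|\le1$, (1.2), and $\sigma_{\min}(A_2)\ge\gamma$. Let $2/\gamma\le\rho\le4/\gamma$ and $\Omega=\{z:|\operatorname{Re}z|,|\operatorname{Im}z|\le\rho\}$. If $0<\delta\le\gamma^3/(100\sqrt n)$, then*

$$X_\delta:=\frac1\pi\int_\Omega\Theta_A(z)\,C\,R_B(z)\,dA(z) \tag{2.4}$$

*satisfies $\|X_\delta-X\|\le50\sqrt n\,\delta\gamma^{-3}\|X\|$.*

*Proof.* Put $\xi=\sqrt n\,\delta\gamma^{-3}\le1/100$. Since $M_A$ is holomorphic, (2.1) gives $\Theta_AM_A=-\delta^2\bar\partial G_A$. Substituting (2.2) for $C=\mathcal L(X)$, we find

$$\Theta_ACR_B=\bar\partial\big(R_AA_2X+\delta^2G_AXB_1R_B\big)-\delta^2\Theta_AA_2XG_B'-\delta^2G_AXB_1\Theta_B. \tag{2.5}$$

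We integrate the first term by means of $\int_\Omega\bar\partial f\,dA=\frac1{2i}\oint_{\partial\Omega}f\,dz$. On $\partial\Omega$ we have $\sigma_{\min}(M_A)\ge\gamma\rho-1\ge1$, so $\|G_A\|\le1$ and $\|R_A-M_A^{-1}\|\le\delta^2$. The eigenvalues of $A_2^{-1}A_1$ lie inside $\Omega$, hence $\frac1{2i}\oint M_A^{-1}A_2\,dz=\pi I$. The first term therefore contributes $\pi X$, up to an error of norm at most

$$4\rho(\delta^2+\delta/2)\|X\|\le16\xi\|X\|.$$

Consider the second term. Where $\sigma_{\min}(M_B)\ge\gamma/2$, Lemma 2.1 bounds its norm by $4\delta\gamma^{-2}s_A\|X\|$. Elsewhere $\sigma_{\min}(M_A)\ge\gamma/2$ by (2.3), and its norm is at most $16\delta^2\gamma^{-4}\|X\|$. The Cauchy–Schwarz inequality gives $\int_\Omega s_A\,dA\le2\rho\sqrt{\pi n}$. Thus this term contributes at most

$$(57\xi+1024\xi^2)\|X\|\le68\xi\|X\|.$$

The third term obeys the same bound, with $A$ and $B$ exchanged. Since $(16+2\cdot68)/\pi<50$, the claim follows. ∎

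Formula (2.4) does not require us to locate a contour that separates the two spectra.

### 2.3. Piecewise polynomial approximability

For a square $Q$ with center $c$ and side $h$, let $5Q$ be the concentric square of side $5h$, and let $\Delta_Q=\{z:|z-c|\le h\}$. The next lemma shows that the regularized resolvent is smooth at the scale of $Q$ whenever $5Q$ has small mass.

**Lemma 2.3.** *If $\mu(5Q)\le2^{-9}$, then*

$$\sigma_{\min}\big(M(w)^*M(z)+\delta^2I\big)\ge\delta^2/2\qquad\text{for all }z,w\in\Delta_Q.$$

*Proof.* Let $N(z)=\begin{bmatrix}M(z)\\ \delta I\end{bmatrix}$ and $N^+=GN^*$. Then $P=NN^+$ is the orthogonal projector onto the range of $N$. Differentiation gives

$$\Psi:=\partial P=(I-P)(\partial N)N^+,\qquad \|\Psi\|_F^2=\operatorname{tr}\big(M_1^*(I-MGM^*)M_1G\big)=s^2 .$$

The derivative of $P$ in the direction $e^{i\theta}$ is $e^{i\theta}\Psi+e^{-i\theta}\Psi^*$. Since $\Psi=(I-P)\Psi P$, its norm is $\|\Psi\|\le s$.

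Let $z_1$ maximize $(2h-|z-c|)s(z)$ on the disc $|z-c|\le2h$, which is contained in $5Q$. We claim that the maximum is at most $1/4$. Suppose it is larger, and put $s_1=s(z_1)$ and $\varrho=1/(8s_1)$. Then $\varrho<(2h-|z_1-c|)/2$. On the disc $D$ with center $z_1$ and radius $\varrho$ we therefore have $s\le2s_1$, and so $\|P(z)-P(z_1)\|\le1/4$.

Let the columns of $Z$ be an orthonormal basis of the range of $N(z_1)$. For $z\in D$ and $y$ in the range of $N(z)$, we have $\|Z^*y\|\ge\frac34\|y\|$. Hence $\Phi=N(Z^*N)^{-1}$ is holomorphic on $D$, with $\|\Phi\|\le4/3$ and $\Phi(z_1)=Z$. The identities $(I-\Phi Z^*)N=0$ and $(Z^*N)^{-1}=N^+\Phi$ give

$$\partial\Phi=(I-\Phi Z^*)(\partial N)(Z^*N)^{-1}=(I-\Phi Z^*)\Psi\Phi .$$

Thus $\|\partial\Phi\|_F\le\frac73\cdot\frac43s\le4s$ on $D$, while $\|\partial\Phi(z_1)\|_F=s_1$. The function $\|\partial\Phi\|_F^2$ is subharmonic, so

$$s_1^2\le\frac{16\,\mu(D)}{\pi\varrho^2}=\frac{1024\,\mu(D)}{\pi}s_1^2\le\frac2\pi s_1^2 .$$

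This contradiction proves the claim.

It follows that $s\le1/(4h)$ on $\Delta_Q$, and hence $\|P(z)-P(w)\|\le1/2$ for $z,w\in\Delta_Q$. For every vector $x$,

$$\|N(w)^*N(z)x\|\ge\delta\|P(w)N(z)x\|\ge\tfrac\delta2\|N(z)x\|\ge\tfrac{\delta^2}2\|x\|. \qquad ∎$$

We will use the lemma through the block matrix

$$H(z,w)=\begin{bmatrix}\delta I&-M(w)^*\\ M(z)&\delta I\end{bmatrix},\qquad H(z,z)^{-1}=\begin{bmatrix}\delta G&R\\-R^*&\delta G'\end{bmatrix}. \tag{2.6}$$

Under the hypothesis of Lemma 2.3, block elimination gives

$$\|H(z,w)^{-1}\|\le\frac2\delta\Big(1+\frac{\|M(z)\|}\delta\Big)\Big(1+\frac{\|M(w)\|}\delta\Big),\qquad z,w\in\Delta_Q. \tag{2.7}$$

A bound of this kind implies fast convergence of polynomial interpolation.

**Lemma 2.4.** *Let $f(z,w)$ take values in a finite-dimensional normed space, be holomorphic in $(z,\bar w)$, and satisfy $\|f\|\le1$ on $\Delta_Q\times\Delta_Q$. Then the tensor Chebyshev interpolant of $f(z,z)$ on $Q$, of degree $p$ in $\operatorname{Re}z$ and in $\operatorname{Im}z$, has uniform error at most $8(p+2)(2/3)^p$.*

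*Proof.* Write $z=c+x+iy$ and $\bar w=\bar c+x-iy$. Keep one of $x,y$ in $[-h/2,h/2]$, and let the other range over the Bernstein ellipse of parameter $3/2$ around this interval. Its semiaxes are $13h/24$ and $5h/24$, so $|x\pm iy|\le h\sqrt{13^2+17^2}/24<h$.

By [20, Theorem 8.2], applied to linear functionals of $f$, interpolation in either variable has error at most $8(2/3)^p$. The Lebesgue constant in one variable is at most $p+1$. Composing the two interpolations gives the result. ∎

Since $\mu(\mathbb C)\le\pi m$, only $O(m)$ squares of a given dyadic size can violate the hypothesis of Lemma 2.3. The number of polynomial pieces is thus governed by the order of the pencil, however nonnormal it is.

## 3. HODLR matrices depending on a parameter

In this section $n=2^L$ with $L\ge1$. Repeated bisection of $\{1,\dots,n\}$ gives a binary tree with the root at level $0$ and singletons at level $L$. We denote the children of a node $t$ by $t'$ and $t''$. A matrix is *hierarchically off-diagonal low-rank (HODLR) of rank $k$*, with $1\le k\le n$, if all its blocks $(t',t'')$ and $(t'',t')$ have rank at most $k$. It is stored through its diagonal and two factors with $k$ columns for each of these blocks. Quasiseparable matrices of order $k$, and in particular matrices of bandwidth $k$, are of this type. Matrices of other sizes are padded with zeros.

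We consider families

$$\mathcal H(z,w)=\mathcal H^{(0)}+z\mathcal H^{(1)}+\bar w\mathcal H^{(2)},\qquad \mathcal H(z):=\mathcal H(z,z),$$

in which each coefficient is a $q\times q$ array of HODLR matrices of rank $k$, with $q\le6$. Let $\mathcal H_t$ be obtained by keeping the rows and columns of $t$ in every block, and let $[\,\cdot\,]_{ab}$ denote block $(a,b)$ of such an array. When forming direct sums, we order the unknowns so that the $q$ copies of each index are adjacent.

A *quadtree partition* of a square $\Omega$ is obtained by repeatedly splitting squares into four. If $Q'$ arises from $Q$ in this way, then $\Delta_{Q'}\subset\Delta_Q$.

**Definition 3.1.** Quadtree partitions $\mathcal P_t$ of $\Omega$, one for each node, are *$\beta$-admissible* if $\mathcal P_t$ refines $\mathcal P_{t'}$ and $\mathcal P_{t''}$, all squares have side at least $1/\beta$, and

$$\|\mathcal H_t(z,w)^{-1}\|\le\beta\qquad\text{for all }Q\in\mathcal P_t\text{ and }z,w\in\Delta_Q.$$

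**Theorem 3.2.** *Let $\beta\ge n$ bound the moduli of the points of $\Omega$ and of all stored entries of $\mathcal H$. Suppose that $\beta$-admissible partitions are given, with $\nu$ squares in total, and fix $(a,b)$. For suitable $r=O(kL)$ and $p=O(L\log\beta)$, the following can be computed with error at most $1/\beta$:*

1. *for every $t$, a uniform approximation to $\operatorname{tr}[\mathcal H_t(z)^{-1}]_{ab}$ which on each square of $\mathcal P_t$ is a polynomial of degree $p$ in $\operatorname{Re}z$ and in $\operatorname{Im}z$;*
2. *the matrix $\int_\Omega\mathcal H(z)^{-1}dA$, as a product of $O(L)$ matrices with $O(\nu(p^4r+p^2r^2))$ nonzero entries in total, each of modulus at most $\beta^{O(1)}$;*
3. *the diagonals of the $q^2$ blocks of this integral.*

*The cost is $O(\nu(p^4r^2+p^2r^3))$ arithmetic operations on numbers of $O(p)$ bits.*

*Proof. Exact recurrences.* For each HODLR matrix in $\mathcal H$ and each level, stack the left factors of that level into one $n\times k$ matrix, and the right factors into another. Embed them in the appropriate block rows, and collect all these columns in a matrix $W\in\mathbb C^{qn\times r}$ with $r=O(kL)$. Let $W_t$ consist of the rows of $W$ belonging to $t$.

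A hat will denote the direct sum over the two children of $t$, as in $\widehat W=W_{t'}\oplus W_{t''}$. Then

$$\mathcal H_t=\widehat{\mathcal H}+\widehat WK_t\widehat W^*,\qquad W_t=\widehat WJ,\qquad J=\begin{bmatrix}I_r\\I_r\end{bmatrix},$$

where $K_t$ is a $2r\times2r$ matrix with entries among $0,1,z,\bar w$. With $E=I\otimes e_be_a^T$, define

$$U_t=\mathcal H_t^{-1}W_t,\quad V_t=W_t^*\mathcal H_t^{-1},\quad F_t=W_t^*U_t,\quad Y_t=V_tEU_t,\quad \tau_t=\operatorname{tr}(E\mathcal H_t^{-1}).$$

The function sought in part 1 is $\tau_t$. Direct multiplication shows that

$$(I+K_t\widehat F)^{-1}=I-K_t\widehat W^*\mathcal H_t^{-1}\widehat W. \tag{3.1}$$

Put

$$\Xi=(I+K_t\widehat F)^{-1}K_t,\qquad T=(I-\Xi\widehat F)J,\qquad T'=J^T(I-\widehat F\Xi). \tag{3.2}$$

The Woodbury formula yields

$$\mathcal H_t^{-1}=\widehat{\mathcal H}^{-1}-\widehat U\Xi\widehat V,\qquad U_t=\widehat UT,\qquad V_t=T'\widehat V, \tag{3.3}$$

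$$F_t=J^T\widehat FT,\qquad Y_t=T'\widehat YT,\qquad \tau_t=\tau_{t'}+\tau_{t''}-\operatorname{tr}(\Xi\widehat Y). \tag{3.4}$$

By admissibility, for $Q\in\mathcal P_t$ every function in (3.1)–(3.4) is holomorphic in $(z,\bar w)$ and bounded by $\beta^{O(1)}$ on $\Delta_Q\times\Delta_Q$. Lemma 2.4 therefore applies to all of them. From now on we set $w=z$.

*The computation.* The *grid* of $t$ consists of the $(p+1)^2$ tensor Chebyshev points of each square of $\mathcal P_t$, each point being labelled by its square. Let $\omega_z$ be the weights of the associated interpolatory quadrature.

At a leaf we evaluate all the functions directly on the grid, and we approximate $\int_\Omega\mathcal H_t^{-1}dA$ by the quadrature sum $\mathbf X_t$. At an internal node we interpolate the computed values of $F,Y,\tau$ from the grids of the children, and we evaluate (3.2) and (3.4) on the grid of $t$. This costs $O(p^2r^2+r^3)$ operations per grid point.

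The large matrices in (3.3) are represented only implicitly. Let $\mathbf U_t$ be the block row of the approximate grid values of $U_t$, and let $\mathbf V_t$ be the corresponding block column for $V_t$. Let $\mathbf I_t$ be the real matrix of Lagrange weights for which $\widehat{\mathbf U}\mathbf I_t$ lists the interpolated values of $\widehat U$ on the grid of $t$. It has $2r$ columns per grid point and at most $(p+1)^2$ nonzeros per column. Following (3.3), we define

$$\begin{gathered}\mathbf U_t=\widehat{\mathbf U}\,\mathbf I_t\operatorname{diag}(T(z)),\qquad \mathbf V_t=\operatorname{diag}(T'(z))\,\mathbf I_t^T\widehat{\mathbf V},\\ \mathbf X_t=\widehat{\mathbf X}-\widehat{\mathbf U}\,\mathbf I_t\operatorname{diag}(\omega_z\Xi(z))\,\mathbf I_t^T\widehat{\mathbf V},\end{gathered} \tag{3.5}$$

where $z$ runs over the grid and the computed values of $T,T',\Xi$ are used.

*Errors.* Let $\epsilon_\ell$ be the largest error, over the nodes at level $\ell$, in a grid value of $U,V,F,Y,\tau$ or in $\mathbf X_t\approx\int_\Omega\mathcal H_t^{-1}dA$. Interpolation multiplies inherited errors by at most $(p+1)^2$, and $\sum_z|\omega_z|\le(p\beta)^{O(1)}$. By Lemma 2.4, interpolation and quadrature introduce new errors of size $(p\beta)^{O(1)}(2/3)^p$.

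At one grid point, (3.2)–(3.4) involve a fixed number of sums, products and traces, and one inversion. The exact operands, and by (3.1) the exact inverse, have norm at most $\beta^{O(1)}$. These formulas are therefore Lipschitz, with constant $\beta^{O(1)}$, in a neighborhood of radius $\beta^{-O(1)}$ of the exact operands. With $O(p)$ bits and inversion by Householder QR, rounding adds at most $(p\beta)^{O(1)}2^{-p}$ [11, Chapter 19].

Thus, with an absolute constant $c$ and $\epsilon_{L+1}=0$,

$$\epsilon_\ell\le(p\beta)^c\big(\epsilon_{\ell+1}+(2/3)^p\big), \tag{3.6}$$

as long as the right-hand side is at most one. Since $L\le\log_2\beta$, we can take $p$ to be a sufficiently large constant multiple of $L\log\beta$, so that

$$\big(2(p\beta)^c\big)^{L+2}(2/3)^p\le1/\beta .$$

Induction on the level then bounds all errors by $1/\beta$, including that of a final interpolation of $\tau_t$. This proves part 1 and the accuracy in part 2.

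*The sparse factors.* Let $\mathbf I_\ell,\mathbf T_\ell,\mathbf T'_\ell,\mathbf S_\ell$ be the direct sums over level $\ell$ of $\mathbf I_t$, $\operatorname{diag}(T)$, $\operatorname{diag}(T')$ and $-\operatorname{diag}(\omega\Xi)$, respectively. Define $\mathbf X_L,\mathbf U_L,\mathbf V_L$ in the same way from the leaves. Unrolling (3.5) gives

$$\mathbf X_{\rm root}=\mathbf X_L+\mathbf U_L\mathbf Z_{L-1}\mathbf V_L,\qquad \mathbf Z_\ell=\mathbf I_\ell(\mathbf S_\ell+\mathbf T_\ell\mathbf Z_{\ell-1}\mathbf T_\ell')\mathbf I_\ell^T,\qquad \mathbf Z_{-1}=0 .$$

The identity

$$\mathbf S+\mathbf T\mathbf Z\mathbf T'=\begin{bmatrix}\mathbf S&\mathbf T\end{bmatrix}(I\oplus\mathbf Z)\begin{bmatrix}I\\ \mathbf T'\end{bmatrix}$$

turns this expression into a product of $O(L)$ matrices. The interpolation matrices contribute $O(\nu p^4r)$ nonzeros, the block diagonal matrices $O(\nu p^2r^2)$, and the added identities $O(L\nu p^2r)$. This proves part 2.

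*The diagonals.* Let $D_t(z)$ be the linear map that sends $\Gamma\in\mathbb C^{r\times r}$ to the list of the $q\times q$ diagonal blocks of $U_t(z)\Gamma V_t(z)$. Let $\widehat D$ apply $D_{t'}$ and $D_{t''}$ to the two diagonal blocks of a $2r\times2r$ matrix. By (3.3), $D_t[\Gamma]=\widehat D[T\Gamma T']$, and the diagonal blocks of $\widehat U\Xi\widehat V$ are $\widehat D[\Xi]$. Lemma 2.4 applies to $D_t$. Replacing $\widehat D$ by its interpolant at every node therefore produces errors that again satisfy (3.6).

We evaluate the resulting expression from the root downwards. Each grid point carries a matrix $\Gamma_z$, initially zero. At an internal node we form $T\Gamma_zT'-\omega_z\Xi$. We multiply its two diagonal blocks by the Lagrange weights and add them to the matrices at the grid points of the respective children. A leaf returns $\mathbf X_t+\sum_zU_t(z)\Gamma_zV_t(z)$.

The cost is again $O(p^2r^2+r^3)$ per grid point. Magnitudes and rounding errors grow by at most $(p\beta)^{O(1)}$ per level, so $O(p)$ bits suffice. ∎

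## 4. Solving the Sylvester equation

Throughout this section, $\lambda=\log_2(n/(\gamma\varepsilon))$. We call a HODLR matrix *normalized* if its norm is at most one and its stored entries have modulus at most one. Every HODLR matrix of norm at most one has such a representation, obtained from the singular value decompositions of its blocks.

Let $H_A$ and $H_B$ be the matrices (2.6) for the two pencils, and consider the $6\times6$ array

$$\mathcal H=\begin{bmatrix}H_A&-e_1e_2^T\otimes A_2^*&0\\0&H_A&-e_2e_1^T\otimes C\\0&0&H_B\end{bmatrix},\qquad e_1,e_2\in\mathbb R^2. \tag{4.1}$$

By (2.1) and (2.6),

$$[\mathcal H(z)^{-1}]_{16}=(\delta G_A)A_2^*(\delta G_A')CR_B=\Theta_ACR_B .$$

So (2.4) is an integral of the kind treated in Theorem 3.2. Each $\mathcal H_t$ has the same form, built from principal submatrices of the data. The matrix equations defined by these submatrices may be singular, but (2.7) does not depend on their being nonsingular.

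### 4.1. Finding the partitions

Lemma 2.3 describes good partitions in terms of $\mu$, whereas Theorem 3.2 needs the partitions in order to compute $\mu$. We resolve this by decreasing the regularization parameter gradually.

**Lemma 4.1.** *Let $M$ be a pencil with normalized HODLR coefficients of rank $k$. Let $\rho\ge1\ge\delta$ be powers of two with $\log(\rho/\delta)=O(\lambda)$, and let $\Omega=[-\rho,\rho]^2$. Denote by $\mu_t$ the measure of the principal subpencil on $t$. For all $t$ one can compute quadtree partitions $\mathcal Q_t$ of $\Omega$, with $O(|t|\lambda)$ squares of side at least $2^{-O(\lambda)}$, such that*

$$\mu_t(5Q)\le2^{-9}\qquad\text{for all }Q\in\mathcal Q_t .$$

*The total cost is $O(k^3n\lambda^{14})$ operations on numbers of $O(\lambda^2)$ bits.*

*Proof.* Put $\delta_j=4^j\delta$ and $\Omega_j=2^j\Omega$, and let $\mu_{t,j}$ be the measure for the parameter $\delta_j$. We construct partitions with the stated properties for $(\Omega_j,\delta_j)$, with $j$ decreasing to $0$. We start at the least $j$ such that $4^j\ge2^{16}n\rho^2/\delta^2$, which is $O(\lambda)$. For this $j$, the bound $s^2\le n/\delta_j^2$ shows that the trivial partitions suffice.

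Suppose that the partitions of stage $j+1$ are known. Let $\mathcal P_t$ be the common refinement of the partitions of $t$ and all its descendants. Its quadtree is the union of their quadtrees. Hence $|\mathcal P_t|=O(|t|\lambda^2)$ and $\nu=O(n\lambda^3)$.

In (4.1), use the pencil $M$ with parameter $\delta_{j+1}$ in place of $M_A$, replace $C$ by $M_1$, and replace $H_B$ by $\begin{bmatrix}0&I\\I&0\end{bmatrix}$. Then $\operatorname{tr}[\mathcal H_t^{-1}]_{16}$ is the density of $\mu_{t,j+1}$. By (2.7) and the block triangular form, the partitions $\mathcal P_t$ are $\beta$-admissible for some $\beta=2^{O(\lambda)}$. We enlarge $\beta$, if necessary, so that $\beta\ge2^{16}\operatorname{area}(\Omega_{j+1})$. Theorem 3.2, with $r=O(k\lambda)$ and $p=O(\lambda^2)$, approximates all these densities in $O(k^3n\lambda^{13})$ operations.

Integrate the resulting polynomials and sum the integrals up each quadtree. Every dyadic subsquare of $\Omega_{j+1}$ is either a vertex of the quadtree or lies in a single square of $\mathcal P_t$. We can therefore evaluate $\mu_{t,j+1}(5Q)$ within $2^{-15}$, in $O(p^4)$ operations, for any dyadic square $Q$ of side at least $2^{-O(\lambda)}$ with $5Q\subset\Omega_{j+1}$.

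Now divide $\Omega_j$ into $16$ equal squares. These squares and their dyadic subsquares satisfy $5Q\subset\Omega_{j+1}$. For each $t$, keep splitting a square while the computed value of $\mu_{t,j+1}(5Q)$ exceeds $2^{-14}$. By Lemma 2.1, a square that is not split satisfies

$$\mu_{t,j}(5Q)\le16\,\mu_{t,j+1}(5Q)\le16(2^{-14}+2^{-15})\le2^{-9}.$$

A square that is split satisfies $\mu_{t,j+1}(5Q)>2^{-15}$. Almost every point lies in at most $25$ sets $5Q$ of a given size, so at most $25\cdot2^{15}\pi|t|$ squares of each size are split. Their side $h$ satisfies $25h^2|t|/\delta^2>2^{-15}$, so only $O(\lambda)$ sizes occur. This gives the required bounds at stage $j$. The cost of a stage is dominated by the use of Theorem 3.2, and there are $O(\lambda)$ stages. ∎

### 4.2. Evaluating the integral formula

**Theorem 4.2.** *Let $A_1,A_2,B_1,B_2,C$ be normalized $n\times n$ HODLR matrices of rank $k$, with $n\ge2$. Suppose that $\gamma\in(0,1]$ satisfying (1.2) is given, and let $0<\varepsilon\le1/2$. A deterministic algorithm computes:*

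- *$O(\log n)$ rectangular matrices, with $O(k^2n\lambda^{12})$ nonzero entries in total, whose product $\widetilde X$ satisfies $\|\widetilde X-X\|\le\varepsilon$;*
- *all diagonal entries of $X$, each within $\varepsilon$.*

*It uses $O(k^3n\lambda^{14})$ arithmetic operations on numbers of $O(\lambda^2)$ bits, where $\lambda=\log_2(n/(\gamma\varepsilon))$.*

*Proof.* We first reduce to the case $\sigma_{\min}(A_2)\ge\gamma$. Let $\eta$ be the largest power of two not exceeding $\gamma/(4\sqrt n)$, and put

$$\chi=\eta^2\operatorname{tr}(A_2^*A_2+\eta^2I)^{-1}=\sum_{i=1}^n\frac{\eta^2}{\sigma_i(A_2)^2+\eta^2}.$$

If $\sigma_{\min}(A_2)\ge\gamma/2$ then $\chi\le1/4$, and if $\sigma_{\min}(A_2)\le\eta$ then $\chi\ge1/2$. Apply part 3 of Theorem 3.2 to the constant matrix (2.6) with $M\equiv A_2$ and parameter $\eta$, using the trivial partitions of a unit square. Summing the first $n$ diagonal entries of block $(1,1)$ and multiplying by $\eta$ gives $\chi$ within $1/10$.

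If the computed value is at most $3/8$, then $\sigma_{\min}(A_2)>\eta$. Otherwise $\sigma_{\min}(A_2)<\gamma/2$, and (2.3) gives $\sigma_{\min}(B_1)>\eta$. In that case we pass to the transposed equation

$$B_2^TX^TA_2^T+B_1^TX^TA_1^T=C^T,$$

which also satisfies (1.2) and has $B_1^T$ in the role of $A_2$. In both cases we replace $\gamma$ by $\eta$. This changes $\lambda$ by at most a constant factor.

Let $\rho=2/\gamma$, and let $\delta$ be the largest power of two not exceeding $\varepsilon\gamma^4/(100\sqrt n)$. Since $\|X\|\le1/\gamma$, Theorem 2.2 gives $\|X_\delta-X\|\le\varepsilon/2$. Padding the data with zeros replaces the integral (2.4) by $X_\delta\oplus0$, so it does not affect what follows.

Apply Lemma 4.1 to $M_A$ and to $M_B$. Let $\mathcal P_t$ be the common refinement of the partitions obtained for both pencils at $t$ and at its descendants. Then $\nu=O(n\lambda^3)$. By (2.7), these partitions are $\beta$-admissible for (4.1) with some $\beta=2^{O(\lambda)}$, and we may assume $\beta\ge2/\varepsilon$.

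Parts 2 and 3 of Theorem 3.2 now apply with $r=O(k\lambda)$ and $p=O(\lambda^2)$. Two further sparse factors select block $(1,6)$, remove the padding and divide by $\pi$. The bounds on the cost and on the number of nonzeros follow by substitution. ∎

The procedure is summarized in Algorithm 1.

> **Algorithm 1.** Solution of (1.1) in sparse factorized form.
>
> 1. Estimate $\chi$, transpose the equation if necessary, and choose $\rho$ and $\delta$.
> 2. Compute the partitions for $M_A$ and $M_B$ by Lemma 4.1.
> 3. Form their common refinements and apply Theorem 3.2 to (4.1).
> 4. Return the factors and the diagonal of block $(1,6)$, divided by $\pi$, undoing any transposition.

**Remark 4.3.** Each factor has norm at most $2^{O(\lambda)}$. Hence $Xv$ and $X^*v$ can be computed within $2\varepsilon\|v\|$ by $O(k^2n\lambda^{12})$ operations on numbers of $O(\lambda^2)$ bits. Since $\|X\|\ge\|C\|/2$, replacing $\varepsilon$ by $\varepsilon\|C\|/2$ gives relative accuracy $\varepsilon$ when $C\ne0$.

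## 5. Lower bounds for certain generalized equations

In [14, Section 5], generalized Lyapunov equations with quasiseparable coefficients are treated by a truncated Neumann series, which preserves the structure when few terms are needed. It is natural to ask whether some method achieves a polylogarithmic dependence on $1/\varepsilon$, as Theorem 4.2 does for two terms. We consider the class

$$AX+XA+MXM^T=cc^T, \tag{5.1}$$

where $A$ is diagonal with entries in $[1,3]$, the only nonzero entries of $M$ lie on its first subdiagonal and belong to $[0,1]$, and $c\in\{0,1\}^n$. In the Frobenius inner product, the singular values of the operator in (5.1) lie in $[1,7]$. The Neumann series converges with ratio at most $1/2$.

The *orthogonal vectors problem* asks whether two lists, with $N$ vectors of $\{0,1\}^d$ in total, contain an orthogonal pair with one vector from each list. The *orthogonal vectors hypothesis* states that for every $a>0$ there is $c_a\ge1$ such that no randomized algorithm solves this problem for $d=\lceil c_a\log_2N\rceil$ in time $O(N^{2-a})$. It follows from the randomized strong exponential time hypothesis [21].

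Our reduction places a kernel matrix inside $X$. Hardness results for kernel matrices were obtained in [1, 3], and algebraic upper bounds on the singular values of solutions of multiterm equations in [13].

**Theorem 5.1.**

1. *For every $d\ge1$ there is an equation (5.1) of order $n=2^{d+1}(d+1)$ whose off-diagonal block $Y=X(\frac n2+1:n,\,1:\frac n2)$ satisfies*
$$\sigma_j(Y)\ge\tfrac14\,j^{-7}\|X\|\qquad\text{for }j=2^d .$$
2. *Assume the orthogonal vectors hypothesis. For every $a\in(0,1)$ there is $b>0$ such that no randomized algorithm, given (5.1), $u,v\in\{0,1\}^n$ and $\varepsilon$, computes $u^TXv$ within $\varepsilon$ in time $O(n^{2-a}\varepsilon^{-b})$. This holds even when the input entries have $O(\log n)$ bits.*

*Proof.* Let $x_1,\dots,x_N\in\{0,1\}^d$ and $\alpha\in[2,3]$. Use the indices $(i,h)$, with $1\le i\le N$ and $0\le h\le d$, in lexicographic order. Let $c$ be the indicator vector of the indices with $h=0$. Let the diagonal entry $a_{i,h}$ of $A$ be $\alpha$ if $h\ge1$ and $x_{ih}=1$, and $1$ otherwise. For $h\ge1$, let $M$ have the entry $m_{i,h}=(1+a_{i,h})/4$ in position $((i,h),(i,h-1))$.

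With $\theta=(1+\alpha)^2/(4\alpha)$, a check of the four cases gives

$$\frac{m_{i,h}m_{j,h}}{a_{i,h}+a_{j,h}}=\frac{\theta^{x_{ih}x_{jh}}}8 .$$

Equation (5.1) thus implies $X_{(i,0),(j,0)}=\frac12$ and $X_{(i,h),(j,h)}=-\frac18\theta^{x_{ih}x_{jh}}X_{(i,h-1),(j,h-1)}$. Therefore

$$X_{(i,d),(j,d)}=\tfrac12\big(-\tfrac18\big)^d\,\theta^{\langle x_i,x_j\rangle}. \tag{5.2}$$

For part 1, list $\{0,1\}^d$ twice and take $\alpha=3$. By (5.2), $Y$ has the submatrix

$$\tfrac12\big(-\tfrac18\big)^d\begin{bmatrix}1&1\\1&4/3\end{bmatrix}^{\otimes d}.$$

The smallest eigenvalue of the $2\times2$ matrix is at least its determinant divided by its trace, which is $1/7$. Hence $\sigma_j(Y)\ge\frac12 56^{-d}\ge\frac12j^{-6}$. On the other hand, $\|X\|\le\|X\|_F\le\|cc^T\|_F=N=2j$.

For part 2, let $x_1,\dots,x_N$ be the two given lists. Let $u$ and $v$ indicate the indices $(i,d)$ of the first and of the second list. By (5.2),

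$$2(-8)^du^TXv=f(\theta):=\sum_{i,j}\theta^{\langle x_i,x_j\rangle},$$

where the sum runs over pairs with one vector from each list. The polynomial $f$ has degree at most $d$, and its constant term is the number of orthogonal pairs.

Take $\alpha_l=2+l\,2^{-\lceil\log_2d\rceil}$ for $l=0,\dots,d$. Since $d\theta/d\alpha\ge3/16$ on $[2,3]$, the corresponding values satisfy $0<\theta_l\le4/3$ and $|\theta_l-\theta_{l'}|\ge3|l-l'|/(32d)$. The Lagrange weights for extrapolation to $\theta=0$ have total modulus at most

$$\Big(\frac{128d}9\Big)^d\sum_{l=0}^d\frac1{l!\,(d-l)!}\le\Big(\frac{256e}9\Big)^d\le78^d .$$

Thus $d+1$ evaluations of $u^TXv$ with $\varepsilon=2^{-10d-3}$ determine the integer $f(0)$ within $1/4$. For a randomized algorithm, we repeat each evaluation $O(\log(d+1))$ times and take medians.

Finally, let $d=\lceil c_{a/2}\log_2N\rceil$ and $b=a/(40c_{a/2})$. Since $n=N(d+1)$, an algorithm with the stated running time would solve the orthogonal vectors problem in time $N^{2-3a/4}\log^{O(1)}N=O(N^{2-a/2})$. This contradicts the hypothesis. ∎

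Part 1 is unconditional. It excludes any bound on the numerical quasiseparable rank that is polynomial in $\log(n/\varepsilon)$. Part 2 applies to every representation of $X$ that supports products with vectors, including sparse factorizations.

## 6. Final remarks

Separation of the spectra explains why the solution of a Sylvester equation often has low-rank off-diagonal blocks, but it is not needed for a nearly linear solver. For two-term equations with HODLR data, a bound on the inverse operator is enough, and it enters the cost only through its logarithm. With three terms this fails, under the orthogonal vectors hypothesis, even for well conditioned problems.

The results are complexity bounds, and we have not implemented the algorithm. The logarithmic exponents are large and have not been optimized. When the spectra are well separated, the methods of [12, 14] should remain preferable. Moreover, the factorized form gives products with vectors and the algorithm gives the diagonal, but a general entry of $X$ costs one matrix-vector product.

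The precision $O(\lambda^2)$ comes from allowing worst-case error growth at every level in (3.6). We do not know whether $O(\lambda)$ bits suffice.

## References

[1] J. Alman, T. Chu, A. Schild, and Z. Song, Algorithms and hardness for linear algebra on geometric graphs, Proc. FOCS, 2020.

[2] S. Ambikasaran and E. Darve, An $O(N\log N)$ fast direct solver for partial hierarchically semi-separable matrices, J. Sci. Comput., 57 (2013).

[3] A. Backurs, P. Indyk, and L. Schmidt, On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks, Proc. NIPS, 2017.

[4] E. Candès, L. Demanet, and L. Ying, A fast butterfly algorithm for the computation of Fourier integral operators, Multiscale Model. Simul., 7 (2009).

[5] C. De Sa, A. Gu, R. Puttagunta, C. Ré, and A. Rudra, A two-pronged progress in structured dense matrix vector multiplication, Proc. SODA, 2018; arXiv:1611.01569.

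[6] V. L. Girko, Circular law, Theory Probab. Appl., 29 (1985).

[7] L. Grasedyck, Existence of a low rank or $\mathcal H$-matrix approximant to the solution of a Sylvester equation, Numer. Linear Algebra Appl., 11 (2004).

[8] M. Gu and S. C. Eisenstat, A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem, SIAM J. Matrix Anal. Appl., 16 (1995).

[9] U. Haagerup and H. Schultz, Brown measures of unbounded operators affiliated with a finite von Neumann algebra, Math. Scand., 100 (2007).

[10] A. Haber and M. Verhaegen, Sparse solution of the Lyapunov equation for large-scale interconnected systems, Automatica, 73 (2016).

[11] N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, 2002.

[12] D. Kressner, S. Massei, and L. Robol, Low-rank updates and a divide-and-conquer method for linear matrix equations, SIAM J. Sci. Comput., 41 (2019).

[13] D. Kressner and A. Uschmajew, On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems, Linear Algebra Appl., 493 (2016).

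[14] S. Massei, D. Palitta, and L. Robol, Solving rank structured Sylvester and Lyapunov equations, SIAM J. Matrix Anal. Appl., 39 (2018); arXiv:1711.05493.

[15] D. McDuff and D. Salamon, $J$-holomorphic Curves and Symplectic Topology, 2nd ed., AMS, 2012.

[16] X. Ou and J. Xia, SuperDC: stable superfast divide-and-conquer eigenvalue decomposition, arXiv:2108.04209.

[17] D. Palitta and V. Simoncini, Numerical methods for large-scale Lyapunov equations with symmetric banded data, SIAM J. Sci. Comput., 40 (2018).

[18] M. Rosenblum, On the operator equation $BX-XA=Q$, Duke Math. J., 23 (1956).

[19] V. Simoncini, Computational methods for linear matrix equations, SIAM Rev., 58 (2016).

[20] L. N. Trefethen, Approximation Theory and Approximation Practice, SIAM, 2013.

[21] R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, Theoret. Comput. Sci., 348 (2005).
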